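# PRUNE: Private Synthetic Data without Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the additive error of differentially private (DP) synthetic data can be removed by ignoring a few records, and we determine how many. For any family $\mathcal F$ of nonnegative queries on a finite domain $\mathcal X$, our $\varepsilon$-DP mechanism $\mathsf{PRUNE}$ maps a dataset $D$ to a weighted dataset $\widehat D$ such that
$$(1-\zeta)\,f(D')\ \le\ f(\widehat D)\ \le\ f(D)\qquad\text{for all } f\in\mathcal F,$$
where $D'\subseteq D$ omits $s$ records and is the same for all queries. The queries may be unbounded and infinite in number. The bound on $s$ is nearly linear in $\log|\mathcal X|$ and in a shattering dimension of the cone generated by $\mathcal F$. We prove a lower bound in terms of the same dimension. In particular, every family with small non-private coresets has such private synthetic data.

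For counting queries and constant $\zeta$, the optimal $s$ is the *non-redundancy* of $\mathcal F$ divided by $\varepsilon$, up to factors polylogarithmic in $|D|$ and $|\mathcal X|$. If $\widehat D$ must approximate $D'$ from both sides, it is the *chain length* divided by $\varepsilon$, up to such factors. These are the two parameters that govern unweighted and weighted sparsification.

## 1 Introduction

A curator who publishes synthetic data under differential privacy [DMNS06] would like small subpopulations to be represented as accurately as large ones. Let $D\in\mathcal X^n$ be a dataset, and for a query $f:\mathcal X\to[0,\infty)$ let $f(D)=\sum_{x\in D}f(x)$. For a family $\mathcal F$ of counting ($\{0,1\}$-valued) queries, the PREM mechanism of Ghazi et al. [GGK+25] produces $\widehat D$ with
$$(1-\zeta)f(D)-\alpha\le f(\widehat D)\le(1+\zeta)f(D)+\alpha ,$$
where $\alpha$ is polylogarithmic in $n$, $|\mathcal X|$ and $|\mathcal F|$.

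Even a small $\alpha$ has consequences. It allows the synthetic data to exhibit combinations of attributes that nobody has. It accumulates when queries are added together. For real-valued queries it scales with the largest value that any conceivable record could take, so it says little about regression or clustering losses with no prior bound on the data.

Privacy rules out $\alpha=0$, since a purely multiplicative answer distinguishes a count of zero from a count of one. Statistical agencies traditionally address this by suppressing a few exposed records. This suggests the following question.

> *Can the additive error be eliminated by ignoring one small set of records, the same for all queries? For a given $\mathcal F$, how many records must be ignored?*

We say that $\widehat D$ is **$(\zeta,s)$-sandwiched** for $D$ if some $D'\subseteq D$ omitting at most $s$ records satisfies
$$(1-\zeta)f(D')\le f(\widehat D)\le f(D)\qquad\text{for all }f\in\mathcal F.$$
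It is **$(\zeta,s)$-tight** if in addition $f(\widehat D)\le f(D')$ for all $f\in\mathcal F$.

Sandwiched data never overcounts, so an empty subpopulation stays empty. The guarantee extends without loss to all nonnegative combinations of queries. If an analyst minimizes a loss on $\widehat D$ over any subfamily of $\mathcal F$, the solution's loss on $D'$ is at most $1/(1-\zeta)$ times the optimum on $D$. It matters that $D'$ is obtained by deletions alone, because one inserted record with huge values could dominate every query.

| Reference | Queries | Guarantee | Records ignored | DP |
|---|---|---|---|---|
| [KMM+24] | linear span in dimension $p$ | zero versus nonzero | $\tilde O(p^2/\varepsilon)$ | $(\varepsilon,\delta)$ |
| via [GGK+25] (see below) | counting | sandwiched | $\tilde O(\mathrm{NRD}\cdot\log\lvert\mathcal F\rvert\sqrt{\log\lvert\mathcal X\rvert}/\varepsilon)$ | $(\varepsilon,\delta)$ |
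| Theorem 3.1 | nonnegative | sandwiched | $\tilde O(d_\gamma\log\lvert\mathcal X\rvert/\varepsilon)$ | $\varepsilon$ |
| Corollary 3.7 | counting | sandwiched | $\tilde O(\mathrm{NRD}\cdot\log\lvert\mathcal X\rvert/\varepsilon)$ | $\varepsilon$ |
| Theorem 3.8 | counting | tight | $\tilde O(\mathrm{CL}\cdot\log^2\lvert\mathcal X\rvert/\varepsilon)$ | $\varepsilon$ |
| Theorem 4.1 | every counting family | sandwiched; tight | $\Omega(\mathrm{NRD}/\varepsilon)$; $\Omega(\mathrm{CL}/\varepsilon)$ | $(\varepsilon,\delta)$ |

*Table 1. Bounds for constant $\zeta$ and constant failure probability. The parameters $d_\gamma$, NRD and CL are defined in Section 2. The notation $\tilde O$ hides factors polynomial in $\log n$, $\log(1/\delta)$ and $\log\log|\mathcal X|$.*

**Our Contributions.** In Section 3.1 we introduce $\mathsf{PRUNE}$ (**P**rivate **R**elease **U**nder **N**o additive **E**rror). It produces sandwiched data for any family of nonnegative queries, with no dependence on their number or range.

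In Section 3.2 we show that a non-private coreset bound of $K$ points yields $s=\tilde O(K\log|\mathcal X|/\varepsilon)$. This covers least squares, $k$-means and all counting families. In Section 3.3 we obtain the tight guarantee for counting queries.

In Section 4 we prove lower bounds for every individual family. For counting queries they match the upper bounds up to polylogarithmic factors, under both pure and approximate DP. The two guarantees can be exponentially far apart: thresholds on $N$ points have $\mathrm{NRD}=1$ and $\mathrm{CL}=N$. We also show that the factor $\log|\mathcal X|$ in Theorem 3.1 is necessary under pure DP.

For comparison, one could use PREM to find the queries with count $O(\alpha/\zeta)$, delete their supports from the domain, and run PREM again. Queries of count at most $c$ together cover at most $c\cdot\mathrm{NRD}$ records [BG25, Lemma 3.3], so this route ignores $O(\mathrm{NRD}\cdot\alpha/\zeta)$ records. But $\alpha$ grows with $\log|\mathcal F|$. For cuts of a simple $N$-vertex graph the resulting bound exceeds $N^2$ and is vacuous, whereas ours is $N\,\mathrm{polylog}(N)/\varepsilon$.

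Our results are information-theoretic. We make no claim of computational efficiency.

**Related Work.** Mixed relative and additive guarantees are known for general counting queries [GGK+25] and for clustering coresets on bounded domains [KS18, GKM20]. For graph cuts, nearly linear additive error was recently achieved in polynomial time [EKK+26, LM26]. Under pure DP, the optimal purely additive rate was obtained in [Fit26]; see [Zou26] for a polynomial-time mechanism with the same rate in $n$. All of these guarantees retain an additive term.

For a single monotone statistic, bracketing the answer between its values on $D$ and on a large subset is the guarantee of the shifted inverse mechanism [FDY22]. The closest multi-query result we know is due to Kaplan et al. [KMM+24]. They privately output a subspace of the span of the input that contains all but $\tilde O(p^2/\varepsilon)$ input vectors, and they note that the method extends to matroids. This is the zero-versus-nonzero part of our guarantee for the queries $\mathbf 1[\langle a,x\rangle\ne0]$. Their algorithm is efficient and works over infinite fields. Ours preserves values, needs no matroid structure, and replaces one factor of the dimension by $\log|\mathcal X|$.

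Brakensiek and Guruswami [BG25] proved that non-redundancy and chain length characterize non-private sparsification; see also [LMW26]. We use their theorem in Corollary 3.7. Our proofs also borrow four ideas:

- the potential argument of private multiplicative weights [HR10];
- the covering arguments of [ABCH97, RV06];
- the principle that a uniform sample dominates most of a dataset, known for matrices from [CLM+15];
- Karger's contraction argument [Kar93], which was adapted to chain length in [BGP26].

## 2 Preliminaries

We identify a dataset with its histogram $h\in\mathbb Z_{\ge0}^{\mathcal X}$, where $\|h\|_1=n\ge2$ and $|\mathcal X|\ge2$. As in [GGK+25], a synthetic dataset is a vector $w\in\mathbb R_{\ge0}^{\mathcal X}$. We write $f(w)=\sum_xw_xf(x)$ and $w(A)=\sum_{x\in A}w_x$, and $w|_A$ for the restriction of $w$ to $A$.

The relation $u\le v$ is coordinatewise, while $u\preceq v$ means that $f(u)\le f(v)$ for all $f\in\mathcal F$. Thus $w$ is sandwiched if $(1-\zeta)h'\preceq w\preceq h$ for an integer vector $0\le h'\le h$ with $\|h-h'\|_1\le s$.

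**Differential Privacy.** Datasets are adjacent if they differ by replacing one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(h)\in E]\le e^\varepsilon\Pr[M(\tilde h)\in E]+\delta$ for all adjacent $h,\tilde h$ and all events $E$. It is $\varepsilon$-DP if this holds with $\delta=0$. We use basic composition, group privacy and the exponential mechanism [MT07].

**Three Parameters.** Let $\mathcal G$ be the cone of finite nonnegative combinations of queries in $\mathcal F$.

**Definition 2.1.** A set $\sigma\subseteq\mathcal X$ is *$\gamma$-shattered* if for every $T\subseteq\sigma$ some $g\in\mathcal G$ has $g\ge1+\gamma$ on $T$ and $g\le1$ on $\sigma\setminus T$. The largest size of such a set is $d_\gamma(\mathcal F)$.

For counting queries, consider $x_1,\dots,x_r\in\mathcal X$ and $f_1,\dots,f_r\in\mathcal F$ with $f_i(x_i)=1$ for all $i$.

- The *non-redundancy* $\mathrm{NRD}(\mathcal F)$ is the largest $r$ for which one can have $f_i(x_j)=0$ whenever $j\ne i$.
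- The *chain length* $\mathrm{CL}(\mathcal F)$ is the largest $r$ for which one can have $f_i(x_j)=0$ whenever $j>i$.

**The Subroutine $\mathsf{Fit}$.** Throughout, we set
$$\nu=h/n,\qquad \mu=(1-n^{-3})\nu+n^{-3}\,\mathrm{Unif}(\mathcal X),\qquad\lambda=\ln(n^3|\mathcal X|),\qquad\Lambda=\lceil\log_2\lambda\rceil+3 .$$
Let $\mathcal C_t$ be the set of distributions $Q$ on $\mathcal X^t$ with $Q(S)\le e^\lambda Q(S')$ whenever $S$ and $S'$ differ in one entry. This set is compact and convex, and it contains the product distribution $\mu^t$. The next proposition privately finds a distribution that no early test in a public list can improve by much. It is proved in Appendix A.

**Proposition 2.2 ($\mathsf{Fit}$ guarantees).** Let $\mathcal C\subseteq\mathcal C_t$ be nonempty, closed and convex. Assign to each $Q\in\mathcal C$ a finite list of functions $\varphi^Q_1,\varphi^Q_2,\ldots:\mathcal X^t\to\mathbb R$. Suppose that $\mathcal C$ and the lists do not depend on $h$. Then there is an $\varepsilon$-DP mechanism that outputs $Q\in\mathcal C$ such that, if $\mu^t\in\mathcal C$, with probability at least $1-\beta$,
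$$\mathbb E_{\mu^t}[\varphi_i^Q]-\ln\mathbb E_Q\big[e^{\varphi^Q_i}\big]\ \le\ \kappa_i:=\frac{2\lambda t}{\varepsilon n}\ln\frac{4i^2}{\beta}\qquad\text{for all } i.\tag{1}$$

When $t=1$ and $\varphi_i^Q=\xi\mathbf 1_A$, the inequality $\ln(1+z)\le z$ turns (1) into
$$\xi\,\mu(A)\le(e^\xi-1)Q(A)+\kappa_i.\tag{2}$$
In particular, if $\eta>0$ and both $\pm\eta\mathbf 1_A$ occur among the first $i$ functions, then
$$e^{-\eta}Q(A)-\kappa_i/\eta\ \le\ \mu(A)\ \le\ e^\eta Q(A)+\kappa_i/\eta.\tag{3}$$

## 3 Algorithms for Synthetic Histograms without Additive Error

### 3.1 Sandwiched Data for Nonnegative Queries

**Theorem 3.1.** Let $0<\varepsilon\le1$ and $\zeta,\beta\in(0,1/2)$. Let $\mathcal F$ be any family of functions $\mathcal X\to[0,\infty)$, and let $d=d_\gamma(\mathcal F)$ for $\gamma=\zeta/(64\Lambda^2)$. There is an $\varepsilon$-DP mechanism whose output is, with probability at least $1-\beta$, $(\zeta,s)$-sandwiched with
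$$s=O\!\left(\frac{(d+1)\,\Lambda\cdot\log(n|\mathcal X|)\cdot\log n\cdot\log(n/\beta)}{\varepsilon\zeta^3}\right).$$

**Proof Intuition.** We first release a proposal $\hat\nu$, supported on at most $n$ points, that approximates $\nu$ on the level sets of the whole cone $\mathcal G$. By linear programming duality, each of $\nu$ and $\hat\nu$ is nearly dominated by the other once a little mass is deleted. The deletions from $\nu$ only need to exist. The deletions from $\hat\nu$ must be found privately, and one record can change them completely. Leaving a safety margin in every constraint would cost a second factor of the dimension.

Instead, we prune $\hat\nu$ against a random sample $S$ of the data and average the result over $S$. Each pruned proposal is dominated by its own sample. Since the sample is unbiased, the average is dominated by $\nu$ on every query, with no additive term and no union bound. The average is described by $n$ numbers in $[0,1]$, each the mean of a statistic of a small sample. These can be estimated privately, and rounding the estimates down preserves domination.

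For the rest of Section 3.1, set
$$\eta=\zeta/16,\qquad\rho=\eta/\Lambda,\qquad V=4\Lambda(d+1).$$
If the claimed bound on $s$ is at least $n$, the output $w=0$ suffices. We may therefore assume that $n\ge C\lambda\ln(n/\beta)/(\varepsilon\zeta^3)$ for a large constant $C$. In particular, $\Lambda=O(\log n)$.

#### 3.1.1 Tail Domination

For $u,v\in\mathbb R_{\ge0}^{\mathcal X}$, write $u\sqsubseteq_{\xi,a}v$ if
$$u\{g\ge e^\xi\}\le e^\xi\,v\{g\ge1\}+a\qquad\text{for all }g\in\mathcal G.$$
Write $u\approx_{\xi,a}v$ if this holds in both directions. Since $\mathcal G$ is closed under scaling,
$$u\sqsubseteq_{\xi,a}v\ \text{ and }\ v\sqsubseteq_{\xi',a'}w\quad\Longrightarrow\quad u\sqsubseteq_{\xi+\xi',\,a+e^\xi a'}w.\tag{4}$$

**Lemma 3.2.** If $u\sqsubseteq_{\xi,a}v$, then there is $0\le u^\circ\le u$ with $\|u-u^\circ\|_1\le a$ and $u^\circ\preceq e^{2\xi}v$.

*Proof.* For every $g\in\mathcal G$,
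$$\sum_xu_x\min\{g(x),1\}=\int_0^1u\{g\ge\tau\}\,d\tau\le a+e^\xi\int_0^\infty v\{g\ge e^{-\xi}\tau\}\,d\tau=a+e^{2\xi}g(v).$$
Fix a finite $\mathcal F_0\subseteq\mathcal F$. Consider minimizing $\|u-u^\circ\|_1$ over $0\le u^\circ\le u$, subject to $f(u^\circ)\le e^{2\xi}f(v)$ for $f\in\mathcal F_0$. This linear program is feasible. By duality, its value is the maximum over $g$ in the cone of $\mathcal F_0$ of
$$\min_{0\le u^\circ\le u}\big[\|u-u^\circ\|_1+g(u^\circ)\big]-e^{2\xi}g(v)=\sum_xu_x\min\{g(x),1\}-e^{2\xi}g(v),$$
which is at most $a$. Compactness of $\{u^\circ:0\le u^\circ\le u\}$ extends the conclusion to all of $\mathcal F$. ∎

We need nets for the level sets of $\mathcal G$ whose log-size is linear in the log-precision. The proof is in Appendix B.

**Lemma 3.3.** For every distribution $Q$ on $\mathcal X$ and every $L\ge\ln n$, there is a family $\mathcal H(Q,L)$ of $e^{O(VL)}$ subsets of $\mathcal X$ with the following property. For every $g\in\mathcal G$, some $Y\in\mathcal H(Q,L)$ satisfies
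$$\{g\ge e^\rho\}\subseteq Y\subseteq\{g\ge1\}$$
outside a set of $Q$-mass at most $e^{-L}$.

**Lemma 3.4.** Let $\pi$ be a distribution supported on at most $N$ points, where $N\ge n$. Let $\pi_S$ be the empirical distribution of $S\sim\pi^m$. With probability at least $1-\beta'$ we have $\pi\approx_{\eta,a}\pi_S$, where
$$a=O\!\left(\frac{V\ln N+\ln(1/\beta')}{\eta m}\right).$$

*Proof.* Apply Lemma 3.3 to the uniform distribution on the support of $\pi$, with $L=\ln(2N)$. The exceptional sets then miss the support. For a fixed $Y$, the exponential moment bounds with parameters $\pm\eta$ give
$$\Pr[\pi_S(Y)>e^\eta\pi(Y)+a]\le e^{-\eta ma},\qquad\Pr[\pi(Y)>e^\eta\pi_S(Y)+a]\le e^{-\eta e^{-\eta}ma}.$$
Take a union bound over the net, and use $\rho\le\eta$. ∎

#### 3.1.2 Releasing a Proposal

**Lemma 3.5.** There is an $\varepsilon$-DP mechanism that outputs a distribution $\hat\nu$ on at most $n$ points such that, with probability at least $1-2\beta$,
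$$\nu\approx_{2\eta,a}\hat\nu,\qquad a=O\!\left(\frac{\lambda V\ln(n/\beta)}{\varepsilon\eta n}\right).$$

*Proof.* Let $J=\Lambda-1$. For $0\le j\le J$ and $Q\in\mathcal C_1$, let $L_j=2^{j+1}\ln n$ and $\mathcal H_j=\mathcal H(Q,L_j)$. Every point has $Q$-mass at least $e^{-2\lambda}>e^{-L_J}$, so the net $\mathcal H_J$ has no exceptional points.

Run $\mathsf{Fit}$ with $t=1$, $\mathcal C=\mathcal C_1$ and the following list.

- First come the functions $\pm\eta\mathbf 1_Y$ for $Y\in\mathcal H_0$.
- Then, for $j=0,\dots,J-1$ in turn, come the *level-$j$* functions $\frac{L_j}2\mathbf 1_A$. Here $A$ ranges over the sets $Y\setminus Y'$ and $Y'\setminus Y$ with $Y\in\mathcal H_j$ and $Y'\in\mathcal H_{j+1}$.

Assume that (1) holds for the output $Q$. By (3), every $Y\in\mathcal H_0$ satisfies
$$e^{-\eta}Q(Y)-a_0\le\mu(Y)\le e^\eta Q(Y)+a_0,\qquad a_0=O\!\left(\frac{\lambda V\ln(n/\beta)}{\varepsilon\eta n}\right).$$
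A level-$j$ function has position $i=e^{O(VL_j)}$. If its set has $Q(A)\le2e^{-L_j}$, then (2) gives
$$\mu(A)\le\frac2{L_j}\Big(\frac2n+\kappa_i\Big)\le a_1,\qquad a_1=O\!\left(\frac{\lambda(V+\ln(1/\beta))}{\varepsilon n}\right).\tag{5}$$
Note that $Ja_1=O(a_0)$, because $J=O(\ln n)$ and $J\le V$.

Fix $g\in\mathcal G$. Choose $Y_j\in\mathcal H_j$ for the function $e^{-j\rho}g$, so that $\{g\ge e^{(j+1)\rho}\}\subseteq Y_j\subseteq\{g\ge e^{j\rho}\}$ up to $Q$-mass $e^{-L_j}$. Then $Q(Y_{j+1}\setminus Y_j)\le2e^{-L_j}$, and $\{g\ge e^\eta\}\subseteq Y_J$ exactly. By (5),
$$\mu\{g\ge e^\eta\}\le\mu(Y_0)+Ja_1\le e^\eta\big(Q\{g\ge1\}+n^{-2}\big)+a_0+Ja_1.$$
For the other direction, choose $Y_j\in\mathcal H_j$ for the function $e^{-(J-j)\rho}g$. Now $Q(Y_j\setminus Y_{j+1})\le2e^{-L_j}$, and $Y_J\subseteq\{g\ge1\}$ exactly. Hence
$$Q\{g\ge e^\eta\}\le Q(Y_0)+n^{-2}\le e^\eta\big(\mu\{g\ge1\}+Ja_1+a_0\big)+n^{-2}.$$
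Thus $\mu\approx_{\eta,O(a_0)}Q$.

Let $\hat\nu$ be the empirical distribution of $n$ independent draws from $Q$. Lemma 3.4 with $N=\max\{n,|\mathcal X|\}$ gives $Q\approx_{\eta,O(a_0)}\hat\nu$ with probability at least $1-\beta$. Since $\nu\approx_{0,n^{-3}}\mu$, the lemma follows from (4). ∎

#### 3.1.3 $\mathsf{PRUNE}$ and Proof of Theorem 3.1

For $S\in\mathcal X^t$, let $\nu_S$ denote its empirical distribution. Products of vectors below are pointwise.

> **Algorithm 1: $\mathsf{PRUNE}$**
>
> 1. Obtain $\hat\nu$ from Lemma 3.5, and let $Z$ be its support. Set $t=\big\lfloor\varepsilon\eta n/\big(4\lambda\ln(16n^2/\beta)\big)\big\rfloor$.
> 2. For every $S\in\mathcal X^t$, fix $r_S\in[0,1]^Z$ that minimizes $\langle r_S,\hat\nu\rangle$ subject to $(1-r_S)\hat\nu\preceq e^{6\eta}\nu_S$. This step does not read $h$.
> 3. Run $\mathsf{Fit}$ on $\mathcal C_t$ with the functions $S\mapsto\pm r_S(y)$ for $y\in Z$. Let $Q'$ be the output, and set $\hat r=\mathbb E_{S\sim Q'}[r_S]$.
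> 4. Let $z(y)$ be $\dfrac{1-\eta-2\hat r(y)}{1-5\eta}$, clipped to $[0,1]$.
> 5. Return $w=(1-5\eta)e^{-6\eta}\,n\cdot z\hat\nu$.

The minimum in Step 2 exists because the feasible set is compact and contains the all-ones vector. Our assumption on $n$ gives $1\le t\le n$ and $n^{-2}\le\eta/2$.

*Proof of Theorem 3.1.* Only Steps 1 and 3 read the data, so the algorithm is $2\varepsilon$-DP. We show that it succeeds whenever the guarantees of these two steps hold, which has probability at least $1-3\beta$. Rescaling $\varepsilon$ and $\beta$ then proves the theorem.

*The average pruning.* Let $\bar r=\mathbb E_{S\sim\nu^t}[r_S]$. The constraint in Step 2 holds for every $S$, and $\mathbb E[\nu_S]=\nu$. Taking expectations gives
$$(1-\bar r)\hat\nu\preceq e^{6\eta}\nu.\tag{6}$$
By Lemma 3.4, with probability at least $1-1/n$ over $S$ we have $\nu\sqsubseteq_{\eta,a'}\nu_S$, where $a'=O(V\ln n/(\eta t))$. For such $S$, Lemma 3.5 and (4) give $\hat\nu\sqsubseteq_{3\eta,a+2a'}\nu_S$. Lemma 3.2 then shows that $\langle r_S,\hat\nu\rangle\le a+2a'$. Therefore
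$$\langle\bar r,\hat\nu\rangle\le b:=a+2a'+\frac1n=O\!\left(\frac{\lambda V\ln n\,\ln(n/\beta)}{\varepsilon\eta^2n}\right).\tag{7}$$

*Estimating the average.* The list in Step 3 has at most $2n$ entries, so every $\kappa_i$ is at most $\eta/2$. The distributions $\mu^t$ and $\nu^t$ are within total variation distance $tn^{-3}\le\eta/2$. For $r\in[0,1]$ we have $e^r\le1+2r$ and $e^{-r}\le1-r/2$. So (1) yields, coordinatewise,
$$\bar r\le2\hat r+\eta,\qquad\hat r\le2\bar r+2\eta.$$
The first inequality gives $(1-5\eta)z\le1-\bar r$. The second gives $z\ge1-4\bar r/(1-5\eta)\ge1-8\bar r$.

*The upper inequality.* Combining $(1-5\eta)z\le1-\bar r$ with (6) gives $w\preceq n\nu=h$.

*The lower inequality.* By (7), $\|\hat\nu-z\hat\nu\|_1\le8b$. With Lemma 3.5 and (4), this gives $\nu\sqsubseteq_{2\eta,17b}z\hat\nu$. Lemma 3.2 provides $0\le u\le\nu$ with $\|\nu-u\|_1\le17b$ and $u\preceq e^{4\eta}z\hat\nu$.

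Let $h'$ be the restriction of $h$ to $\{x:u_x\ge(1-\eta)\nu_x\}$. Then $\|h-h'\|_1\le17bn/\eta$, which is the claimed bound on $s$. Finally, $(1-\eta)h'\le nu$, so
$$(1-\zeta)h'\ \le\ (1-\eta)(1-5\eta)e^{-10\eta}\,h'\ \preceq\ w.\qquad∎$$

### 3.2 From Coresets to Private Synthetic Data

A *$\xi$-coreset* of $\sigma\subseteq\mathcal X$ is a nonnegative weighting of $\sigma$ that preserves every $f(\sigma)$, and also the total mass $|\sigma|$, within a factor $1\pm\xi$. Its size is the number of nonzero weights.

**Lemma 3.6.** Let $0<\gamma\le1$. If a $\gamma$-shattered set $\sigma$ has a $(\gamma/4)$-coreset of size $K$, then $|\sigma|\le6K/\gamma$.

*Proof.* Let $w$ be the coreset. Take $g\in\mathcal G$ that is at most $1$ on the support of $w$ and at least $1+\gamma$ on the rest of $\sigma$. Then
$$(1+\tfrac\gamma2)(|\sigma|-K)\le(1-\tfrac\gamma4)\,g(\sigma)\le g(w)\le\|w\|_1\le(1+\tfrac\gamma4)|\sigma|.$$
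Rearranging proves the claim. ∎

The theorem of [BG25, Theorem 1.1] states that, for any family of counting queries on $m$ points, some nonnegative weighting of $O(\mathrm{NRD}\cdot\log^6m/\xi^2)$ points preserves all counts within a factor $1\pm\xi$. Adding the all-ones query increases NRD by at most one. Applying the theorem to a largest shattered set, Lemma 3.6 gives $d_\gamma=O(\mathrm{NRD}\cdot\log^6(d_\gamma+2)/\gamma^3)$. Theorem 3.1 now yields the following.

**Corollary 3.7.** Every family of counting queries has an $\varepsilon$-DP mechanism whose output is, with probability at least $1-\beta$, $(\zeta,s)$-sandwiched with
$$s=\frac{\mathrm{NRD}(\mathcal F)\cdot\log(n|\mathcal X|)\cdot\log n\cdot\log(n/\beta)}{\varepsilon\zeta^6}\cdot\mathrm{polylog}\big(\mathrm{NRD}(\mathcal F),\lambda,1/\zeta\big).$$

For two real-valued examples, let $\mathcal X\subset\mathbb R^p$ consist of vectors with $B$-bit coordinates, in any encoding. Let $\zeta$ and $\beta$ be constants.

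- **Least squares.** The queries are $x\mapsto\langle\theta,x\rangle^2$ for $\theta\in\mathbb R^p$. Sums of positive semidefinite matrices of order $p+1$ have $(1\pm\xi)$-sparsifiers with $O(p/\xi^2)$ terms [dCSHS16]. Applying this to the matrices $xx^\top\oplus1$ gives $s=\tilde O(p^2B/\varepsilon)$.
- **$k$-means.** The queries are $x\mapsto\min_{c\in C}\|x-c\|^2$ for all sets $C$ of $k$ centers. Sensitivity sampling gives weighted subsets of size $k\xi^{-4}\,\mathrm{polylog}(k/\xi)$ that preserve all costs within a factor $1\pm\xi$ [BCP+24]. Sending the centers to infinity shows that total mass is preserved too. Hence $s=\tilde O(kpB/\varepsilon)$.

The magnitude of the records enters these bounds only through $B$.

### 3.3 Tight Data for Counting Queries

**Theorem 3.8.** Let $0<\varepsilon\le1$ and $\zeta,\beta\in(0,1/2)$, and let $\mathcal F$ be a family of counting queries. There is an $\varepsilon$-DP mechanism that outputs a set $Y\subseteq\mathcal X$ and a histogram $w$ such that, with probability at least $1-\beta$,
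$$(1-\zeta)\,h|_Y\preceq w\preceq h|_Y\qquad\text{and}\qquad h(\mathcal X\setminus Y)=O\!\left(\frac{\mathrm{CL}(\mathcal F)\cdot\log(n|\mathcal X|)\cdot\log(|\mathcal X|/\beta)}{\varepsilon\zeta^2}\right).$$

Here even the rule that decides which records are ignored is published.

**Proof Intuition.** For graph cuts, we would keep the edges inside highly connected components. Such components have few small cuts. A cut of small value can therefore be placed early in the list given to $\mathsf{Fit}$, which makes its additive error proportional to its value. Chain length supplies the notion of rank needed to do this for an arbitrary family.

Call a set *closed* if it is an intersection of zero sets $f^{-1}(0)$ with $f\in\mathcal F$. The empty intersection $\mathcal X$ is closed. Let $\mathrm{cl}(T)$ be the smallest closed set containing $T$. For closed $Y$, let $\mathrm{rk}(Y)$ be the largest $m$ for which there is a chain of closed sets $Z_0\subsetneq\dots\subsetneq Z_m=Y$.

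Given such a chain, choose $x_i\in Z_{m-i+1}\setminus Z_{m-i}$ and a query $f_i$ that vanishes on $Z_{m-i}$ but not at $x_i$. This shows that $\mathrm{rk}(\mathcal X)\le\mathrm{CL}\le|\mathcal X|$. Adding a new point to a closed set and taking the closure raises the rank. So for closed sets $Z\subseteq Y$,
$$Y=\mathrm{cl}(Z\cup T)\quad\text{for some }T\text{ with }|T|\le\mathrm{rk}(Y)-\mathrm{rk}(Z).\tag{8}$$
Say that $u\in\mathbb R_{\ge0}^{\mathcal X}$ is *$c$-strong on $Y$* if $u(Y\setminus Z)\ge c\,(\mathrm{rk}(Y)-\mathrm{rk}(Z))$ for every closed $Z\subseteq Y$.

**Lemma 3.9.** Let $u$ be $c$-strong on a closed set $Y$, with $c>0$, and let $j\ge1$ be an integer. At most $(|\mathcal X|+1)^{2j}$ closed sets $Z\subseteq Y$ have $u(Y\setminus Z)\le jc$.

*Proof.* Consider the following random process. Start with $W=\mathrm{cl}(\emptyset)$. While the gap $m=\mathrm{rk}(Y)-\mathrm{rk}(W)$ exceeds $j$, draw $x\in Y\setminus W$ with probability proportional to $u_x$, and replace $W$ by $\mathrm{cl}(W\cup\{x\})$. Then output $\mathrm{cl}(W\cup T)$ for a uniformly random set $T$ of at most $j$ points.

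Fix $Z$ as in the statement. If $W\subseteq Z$, the next draw leaves $Z$ with probability $u(Y\setminus Z)/u(Y\setminus W)\le j/m$. The gap strictly decreases at each step. So $W\subseteq Z$ holds at the end with probability at least
$$\prod_{m=j+1}^{\mathrm{rk}(Y)}\Big(1-\frac jm\Big)\ge|\mathcal X|^{-j}.$$
In that case, (8) shows that the output is $Z$ with probability at least $(|\mathcal X|+1)^{-j}$. The probabilities of distinct outputs sum to at most one. ∎

*Proof of Theorem 3.8.* We may assume $\mathrm{CL}\ge1$. In this proof, let $\eta=\zeta/7$ and $\tau=C\lambda\ln(|\mathcal X|/\beta)/(\varepsilon\eta^2)$ for a large constant $C$.

*Choosing $Y$.* Sample a closed set $Y$ with probability proportional to
$$\exp\!\Big(\tfrac\varepsilon2\big(h(Y)-2\tau\,\mathrm{rk}(Y)\big)\Big).$$
This is $\varepsilon$-DP. By (8), there are at most $(|\mathcal X|+1)^{\mathrm{CL}}$ closed sets. Comparing with the candidate $\mathcal X$ shows that $h(\mathcal X\setminus Y)\le3\tau\,\mathrm{CL}$ with probability at least $1-\beta$.

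Suppose that $h$ is not $\tau$-strong on $Y$, as witnessed by $Z$ with rank gap $j\ge1$. Then $Z$ is at least $e^{\varepsilon\tau j/2}$ times as likely to be sampled as $Y$. By (8), each $Z$ is a witness with gap $j$ for at most $|\mathcal X|^j$ sets $Y$. Hence $h$ is $\tau$-strong on the sampled set except with probability $\sum_{j\ge1}(|\mathcal X|e^{-\varepsilon\tau/2})^j\le\beta$.

*Choosing $w$.* Let $\mathcal C$ consist of the $Q\in\mathcal C_1$ that are $\frac\tau{2n}$-strong on $Y$. This closed convex set depends on the data only through $Y$, and it contains $\mu$ when $h$ is $\tau$-strong on $Y$. If it is empty, output $w=0$.

Otherwise, run $\mathsf{Fit}$ on $\mathcal C$. The list for $Q$ consists of the functions $\pm\eta\mathbf 1_A$, where $A=Y\setminus Z$ for closed $Z\subsetneq Y$, in increasing order of $Q(A)$. Output $w=(1-3\eta)\,n\,Q|_Y$.

Each listed $A$ has $Q(A)\ge\tau/(2n)$, so $j=\lceil2nQ(A)/\tau\rceil$ is at most $4nQ(A)/\tau$. By Lemma 3.9, the two functions for $A$ have positions $i\le2(|\mathcal X|+1)^{2j}$. For $C$ large enough,
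$$\kappa_i=O\!\left(\frac{\lambda j\ln(|\mathcal X|/\beta)}{\varepsilon n}\right)\le\eta^2Q(A).$$
Also $|\mu(A)-\nu(A)|\le n^{-3}\le\eta Q(A)$. Hence (3) gives
$$(1-3\eta)Q(A)\le\nu(A)\le(1+4\eta)Q(A).$$
For every $f\in\mathcal F$, the set $Y\cap f^{-1}(1)$ is either empty or listed. Therefore $(1-7\eta)h|_Y\preceq w\preceq h|_Y$.

The mechanism is $2\varepsilon$-DP and fails with probability at most $3\beta$. Rescaling $\varepsilon$ and $\beta$ completes the proof. ∎

For cuts in graphs or hypergraphs on $N$ vertices, each closed set consists of the edges lying inside the parts of a vertex partition, and $\mathrm{CL}\le N-1$. For graphs and constant $\beta$, Theorem 3.8 thus ignores $O(N\log^2(Nn)/(\varepsilon\zeta^2))$ edges and approximates every cut of the remaining graph within a factor $1-\zeta$.

## 4 Lower Bounds

To pad datasets to size $n$, we assume that $\mathcal X$ contains a null record on which all queries vanish. Adding one changes none of the three parameters. The proofs use only the released query values, so they also apply to mechanisms that output numerical estimates.

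**Theorem 4.1.** Let $0<\varepsilon\le1$, $0<\zeta<1$ and $m=\lfloor1/\varepsilon\rfloor$. Suppose that an $(\varepsilon,\delta)$-DP mechanism with $\delta\le\varepsilon/20$ is $(\zeta,s)$-sandwiched for $\mathcal F$ with probability at least $0.9$ on every dataset of size $n$.

1. If $80\zeta\le\gamma\le1$ and $n\ge m\,d_\gamma$, then $s\ge\gamma m\lfloor d_\gamma/2\rfloor/80$.
2. For counting queries, if $n\ge m\,\mathrm{NRD}$, then $s\ge m\lfloor\mathrm{NRD}/2\rfloor/20$.
3. For counting queries, suppose that the output is $(\zeta,s)$-tight with probability at least $0.9$. If $n\ge m\,\mathrm{CL}$ and $\delta\le\varepsilon/(10\,\mathrm{CL})$, then $s\ge m\lfloor\mathrm{CL}/10\rfloor$.

*Proof.* By group privacy, replacing $m$ records changes the probability of an event by at most a factor $e$ and an additive $\delta'=3m\delta\le0.15$.

*Part 1.* Form $\ell=\lfloor d_\gamma/2\rfloor$ disjoint pairs in a shattered set $\sigma$. We may assume $\ell\ge1$. For $v\in\{0,1\}^\ell$, let $h^v$ contain $m$ copies of the point of pair $i$ selected by $v_i$, for each $i$, padded with null records.

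Suppose that one output is sandwiched for both $h^v$ and $h^{v'}$, where $v$ and $v'$ differ in $\Delta$ coordinates. Then $(1-\zeta)h'\preceq h^{v'}$ for some $h'\le h^v$ omitting at most $s$ records. Take $g\in\mathcal G$ that is at least $1+\gamma$ on the $\Delta$ points used only by $h^v$, and at most $1$ on the rest of $\sigma$. Let $c\le m(\ell-\Delta)$ be the contribution of the common points to $g(h^v)$. Truncating $g$ at $1+\gamma\le2$ shows that $g(h')\ge c+(1+\gamma)m\Delta-2s$. Hence
$$(1-\zeta)\big(c+(1+\gamma)m\Delta-2s\big)\le c+m\Delta,$$
which implies $\gamma m\Delta\le2s+2\zeta m\ell$.

If $s<\gamma m\ell/80$, it follows that $\Delta\le\ell/20$. Consider a decoder that returns any $v'$ for which the output is sandwiched. It errs on at most $\ell/20+\ell/10=0.15\ell$ coordinates in expectation. For uniform $v$, however, privacy forces an error probability of at least $(1-\delta')/(1+e)>0.2$ on each coordinate. This is a contradiction.

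*Part 2.* Use the same construction on a set witnessing NRD. Each point used only by $h^v$ lies in a query that vanishes on $h^{v'}$, so all $m$ of its copies must be omitted. Thus $m\Delta\le s$, and the same decoder gives the result.

*Part 3.* Split the first $10\ell$ points of a chain into $\ell=\lfloor\mathrm{CL}/10\rfloor$ blocks of ten. Place $m$ copies of one uniformly random point from each block in the dataset, and pad with null records.

Suppose $s<m\ell$. For a tight output $w$, the subset $h'$ contains a chain point, and $f_i(w)>0$ exactly when $f_i(h')>0$. The least $i$ with $f_i(w)>0$ is therefore the least $i$ with $x_i$ in $h'$. So a decoder names a point of the dataset with probability at least $0.9$.

Resampling one block shows that the decoder names that block's chosen point with probability at most $\frac e{10}\Pr[\text{it names a point of that block}]+\delta'$. Summing over the blocks gives at most $e/10+\ell\delta'<0.9$, a contradiction. ∎

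**Proposition 4.2.** For all integers $\ell\ge1$ and $N\ge e^8$, there is a counting family with $|\mathcal X|=\ell N+1$ and $\mathrm{NRD}\le2\ell$ that has the following property. If $\varepsilon\le1$, $\zeta<1$ and $n\ge\ell\ln N/\varepsilon$, then every $\varepsilon$-DP mechanism that is $(\zeta,s)$-sandwiched with probability at least $0.9$ has $s=\Omega(\ell\log N/\varepsilon)$.

*Proof.* Take $\ell$ disjoint copies of $\{1,\dots,N\}$ and a null record. The queries are the prefixes and suffixes of the individual copies. A non-redundant set has at most two points in each copy.

Let $m=\lfloor\ln N/(8\varepsilon)\rfloor$. For $v\in[N]^\ell$, let $h^v$ have $m$ records at position $v_i$ of copy $i$, padded with null records. A greedy choice gives at least $N^{\ell/2}2^{-\ell}\ge N^{\ell/4}$ vectors $v$ that pairwise differ in more than $\ell/2$ coordinates.

If $v_i\ne v_i'$, some query contains the point $v_i$ of copy $i$ and vanishes on $h^{v'}$. So if $s\le m\ell/2$, the chosen datasets have disjoint sets of sandwiched outputs. Any two of them differ in at most $m\ell$ records. Group privacy then gives
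$$1\ge0.9\,N^{\ell/4}e^{-\varepsilon m\ell}\ge0.9\,N^{\ell/8}>1,$$
a contradiction. ∎

## 5 Conclusion and Discussion

The additive term in private relative-error release can be replaced by a single set of ignored records. For counting queries, the size of this set is governed by the same two parameters as non-private sparsification. For general nonnegative queries it is governed by the dimension $d_\gamma$, although our upper and lower bounds use margins that differ by a factor $O(\Lambda^2)$.

Three questions remain. First, our mechanisms are inefficient, and it would be useful to match their guarantees in polynomial time for least squares and $k$-means. Second, we have not determined the optimal dependence on $\zeta$, or on $\log|\mathcal X|$ in Theorem 3.8. Third, Proposition 4.2 applies only to pure DP, so approximate DP may allow a smaller dependence on the domain.

## Appendix A. Proof of Proposition 2.2

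We run the exponential mechanism over finite sequences of multiplicative updates.

*The mechanism.* Extend each list with zero functions. For a finite word $\omega$ over the positive integers, define $Q_\omega\in\mathcal C$ recursively. Fix $Q_\emptyset\in\mathcal C$ arbitrarily. Given $Q=Q_\omega$, let $\tilde Q\propto Qe^{\varphi_i^Q}$, and let $Q_{\omega i}$ minimize $\mathrm{KL}(\cdot\,\|\,\tilde Q)$ over $\mathcal C$. These distributions do not depend on the data.

Let $\mathcal L_h(Q)=\mathbb E_{S\sim\mu^t}[-\ln Q(S)]\ge0$. Sample $\omega=(i_1,\dots,i_k)$ with probability proportional to
$$W_h(\omega)=\exp\!\Big(-\frac{\varepsilon n}{2\lambda t}\mathcal L_h(Q_\omega)\Big)\prod_{j=1}^k\frac1{4i_j^2},$$
and output $Q_\omega$. The total weight is finite because $\sum_i1/(4i^2)<1/2$.

*Privacy.* The samples for two adjacent datasets can be coupled so that they differ in at most $t/n$ entries in expectation. Changing one entry changes $\ln Q(S)$ by at most $\lambda$. So $\mathcal L_h(Q)$ has sensitivity at most $\lambda t/n$. Each weight, and hence the normalizer, changes by at most a factor $e^{\varepsilon/2}$.

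*Accuracy.* If $\mu^t\in\mathcal C$, the Pythagorean inequality for information projections [Csi75] gives $\mathrm{KL}(\mu^t\|Q_{\omega i})\le\mathrm{KL}(\mu^t\|\tilde Q)$. Therefore
$$\mathcal L_h(Q_\omega)-\mathcal L_h(Q_{\omega i})\ \ge\ \mathcal L_h(Q)-\mathcal L_h(\tilde Q)=\mathbb E_{\mu^t}[\varphi_i^Q]-\ln\mathbb E_Q\big[e^{\varphi_i^Q}\big].$$
If $Q_\omega$ violates (1) at position $i$, it follows that $W_h(\omega i)\ge W_h(\omega)/\beta$. Choose one such $i$ for each violating word. The map $\omega\mapsto\omega i$ is injective, so the violating words carry at most a $\beta$ fraction of the total weight. ∎

## Appendix B. Proof of Lemma 3.3

We use the counting method of [ABCH97], with extra room in the margin as in [RV06].

*The net.* Let $M=4\Lambda$, so that $M\gamma=\rho$. For $g\in\mathcal G$, let $\hat g(x)\in\{0,\dots,M\}$ be the number of $i\in\{0,\dots,M-1\}$ with $g(x)\ge e^{i\gamma}$. Two such functions are *far at $x$* if their values at $x$ differ by at least $2\Lambda$.

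Let $\mathcal N$ be a maximal family of functions $\hat g$ that are pairwise far on a set of $Q$-mass greater than $e^{-L}$. Define
$$\mathcal H(Q,L)=\big\{\{\psi\ge2\Lambda\}:\psi\in\mathcal N\big\}.$$
For any $g\in\mathcal G$, maximality gives $\psi\in\mathcal N$ that is far from $\hat g$ on mass at most $e^{-L}$. At every other point, $g\ge e^\rho$ implies $\hat g=M$ and so $\psi>2\Lambda$. Likewise, $g<1$ implies $\hat g=0$ and so $\psi<2\Lambda$. This is the required approximation property.

It remains to bound $|\mathcal N|$, which we may assume is at least $2$. Draw $N=\lceil2e^L\ln|\mathcal N|\rceil$ points from $Q$. By a union bound, with positive probability every pair in $\mathcal N$ is far at some drawn point. Fix such a set $Z$ of at most $N$ points.

Say that $\mathcal A\subseteq\mathcal N$ *splits* a pair $(\sigma,r)$, where $\sigma\subseteq Z$ and $r:\sigma\to\{1,\dots,M-1\}$, if for every $T\subseteq\sigma$ some $\psi\in\mathcal A$ has $\psi\ge r+1$ on $T$ and $\psi\le r-1$ on $\sigma\setminus T$.

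**Claim B.1.** Every nonempty $\mathcal A\subseteq\mathcal N$ splits at least $\sqrt{|\mathcal A|}$ pairs.

*Proof.* We use induction on $|\mathcal A|$. A single function splits the empty pair.

For $|\mathcal A|\ge2$, let $\mathrm{med}(x)$ be an integer median of the values at $x$. At most one member of $\mathcal A$ is at distance less than $\Lambda$ from the median everywhere on $Z$, since two such members would be nowhere far. So at some $x\in Z$, at least a $1/(4|\mathcal X|)$ fraction of $\mathcal A$ deviates by at least $\Lambda$ in the same direction. By symmetry, suppose the direction is upward.

Let $p_i$ be the fraction of $\mathcal A$ with $\psi(x)\ge\mathrm{med}(x)+i$. Then $p_1\le1/2$ and $p_\Lambda\ge1/(4|\mathcal X|)>2^{-2^{\Lambda-1}}$. Hence $p_{i+1}\ge p_i^2$ for some $1\le i<\Lambda$. Put $r_0=\mathrm{med}(x)+i$, and let
$$\mathcal A_+=\{\psi\in\mathcal A:\psi(x)\ge r_0+1\},\qquad\mathcal A_-=\{\psi\in\mathcal A:\psi(x)\le r_0-1\}.$$
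Both are nonempty, and
$$\sqrt{|\mathcal A_+|}+\sqrt{|\mathcal A_-|}=\big(\sqrt{p_{i+1}}+\sqrt{1-p_i}\big)\sqrt{|\mathcal A|}\ge\sqrt{|\mathcal A|}.$$

Every pair split by either subfamily is split by $\mathcal A$. A pair split by both cannot involve $x$. Extending it by $r(x)=r_0$ gives a further pair, which is split by $\mathcal A$ and by neither subfamily. So the count for $\mathcal A$ is at least the sum of the counts for $\mathcal A_+$ and $\mathcal A_-$. ∎

*Counting the pairs.* Suppose $(\sigma,r)$ is split, and consider the points of $\sigma$ where $r=j$. At these points, $\hat g\ge j+1$ means $g\ge e^{j\gamma}$, and $\hat g\le j-1$ means $g<e^{(j-1)\gamma}$. Rescaling by $e^{-(j-1)\gamma}$ shows that they form a $\gamma$-shattered set. Thus $|\sigma|\le Md\le V$.

Each split pair is therefore a subset of $Z\times\{1,\dots,M-1\}$ of size at most $V$. By Claim B.1,
$$\sqrt{|\mathcal N|}\le\sum_{i\le V}\binom{NM}i\le\Big(e\Big(1+\frac{NM}V\Big)\Big)^V.$$
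Let $y=\ln|\mathcal N|/V$. Since $N\le4e^L\ln|\mathcal N|$, we obtain $y\le2+2\ln(1+4Me^Ly)$, and so $y=O(L+\ln M)$. Finally, $M=O(\log n)$ and $L\ge\ln n$, which gives $\ln|\mathcal N|=O(VL)$. ∎
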